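# A Tight Exponent for Privacy-Preserving Estimation of Conjunctions under Limited Perturbation Guidance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang, Wang, and Zhao let a data miner guide the perturbation of private tuples, and measured accuracy by the largest error over all conjunctions of attribute values. We study how far their tradeoff can be improved.

Let tuples have $n$ attributes over a fixed alphabet, where $n$ grows faster than $\log(1/\varepsilon)$ and slower than every power of $1/\varepsilon$. Let each provider disclose at most a fixed fraction $\delta$ of a uniformly random tuple, measured by Rényi information of any fixed order above one. We determine the exact exponent of the number of providers needed for error $\varepsilon$, when the guidance may use all marginals of bounded order together with $o(n)$ adaptively chosen bits per provider. For binary attributes the number is $\varepsilon^{-2\max\{1,(1-\delta)/\delta\}+o(1)}$. For every alphabet, an unguided negative survey attains the optimal exponent. For unlimited guidance we prove a weaker bound for binary attributes, and a tight bound under the original Shannon measure.

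## Categories and Subject Descriptors

H.2.8 [**Database Management**]: Database Applications—*Data mining*

## General Terms

Security, Theory

## Keywords

Privacy, Lower bounds, Population recovery, Negative surveys

## 1. INTRODUCTION

This paper concerns the limits of privacy-preserving data classification in client-to-server systems. A data miner meets $m$ data providers, each holding one private tuple and a public class label. Decision trees and Bayesian classifiers are built from the frequencies of conjunctions in each class, so these are what the miner must estimate.

In the randomization approach, providers perturb their tuples without hearing from the miner. Zhang, Wang, and Zhao [16] proposed that the miner first send a *perturbation guidance* computed from second-order statistics. They assessed the result by the worst error on a conjunction and by the fraction of a tuple that is disclosed. We ask what the best perturbation can achieve.

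There are two kinds of disclosure measure, and they give different answers. Shannon information, used in [16], is an average and allows some providers to be exposed completely. Rényi information of order above one penalizes such exposure. Our results are as follows.

- Under the Shannon measure, $\Theta(n/(\delta\varepsilon^2))$ providers are necessary and sufficient, whatever the guidance. Exposing a random $\delta$ fraction of the providers is optimal up to a constant factor.
- Under the Rényi measure, in the range of $n$ and with the limited guidance described in the abstract, the number is $\varepsilon^{-\tau+o(1)}$ for an explicit $\tau$. This is our main result. For binary attributes, the usual exponent $2$ is available exactly when $\delta\ge1/2$, and $\delta=1/4$ forces exponent $6$.
- Under the Rényi measure, with binary attributes and $n/\log(1/\varepsilon)\to\infty$, even unlimited guidance cannot give exponent $2$ when $\delta\le0.18$.

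The closest earlier work is on lossy population recovery [7, 13], where each bit of a sample is erased independently. Polyanskiy, Suresh, and Wu [14] found its exact exponent, including the transition at one half. De, O'Donnell, and Servedio [5] independently obtained related bounds. Our work differs from theirs in two respects.

- Their lower bounds concern a prescribed channel. Ours concerns every channel within the disclosure budget, including hashes, codes, and projections of the whole tuple.
- Their observer is passive. Our miner may know the low-order marginals and the target conjunction, and may choose among $2^{o(n)}$ channels for each provider.

Related work on local differential privacy treats low-order marginals [4] and general query families under one-way protocols with small privacy budgets [8]. Our budgets are linear in $n$.

Several ingredients are borrowed. Negative surveys are due to Esponda [9], and our upper bound combines them with the estimator of [14]. The use of complex analysis follows [5, 13, 14]. Restricting a posterior to random coordinates and tensorizing a one-coordinate inequality follows [2, 3, 10], and inequalities with a complex noise parameter go back at least to [15]. The new ingredient is a complex inequality for likelihood ratios with the sharp constant (Lemmas 4.1 and 4.2).

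Section 2 treats the Shannon measure. Section 3 gives the model and the negative survey. Section 4 develops the components of the lower bound, and Section 5 proves the main theorems. Section 6 concludes.

## 2. THE SHANNON MEASURE AND ITS PROBLEMS

### 2.1 Overview

Fix $s\ge2$ and let $[s]=\{0,\dots,s-1\}$. The providers hold independent draws from an unknown distribution $P$ of a class in $\{C_0,C_1\}$ and a tuple $t\in[s]^n$. They arrive one at a time. The miner sees the class, selects a channel $W$ with finitely many outputs, and receives one reply $y\sim W(\cdot\mid t)$.

A *conjunction* is a pattern $c\in([s]\cup\{*\})^n$. Its width $|c|$ is the number of entries other than $*$. For a measure $F$ on tuples, $F(c)$ is the mass of the tuples matching $c$, and $FW$ is the induced measure on replies. Information is measured in nats.

DEFINITION 1. *Given the miner's estimates $\hat P(c)$, the degree of error is*
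$$l_{\rm e}=\max_c\big|\hat P(c)-\big(P(C_0,c)-P(C_1,c)\big)\big|.$$
*A scheme has error $\varepsilon$ if, for every $P$, it achieves $l_{\rm e}\le\varepsilon$ with probability at least $2/3$.*

This is the measure of [16], with arbitrary estimators allowed. In our lower bounds every provider belongs to $C_0$. Adding an equally likely second class with a fixed distribution would change only constants.

### 2.2 Problems

The degree of disclosure in [16] is $I(t;y)/H(t)$. Consider the *lottery*, in which a provider sends its whole tuple with probability $\delta$ and otherwise sends nothing. Its ratio is $\delta$, and no guidance improves on it by more than a constant factor. The proof combines a row-selecting encoding, as in itemset sketching [12], with a standard style of argument for information constraints (cf. [1]).

THEOREM 2.1. *Let $n\ge2$, $\varepsilon\le1/200$, and $0<\delta\le1$. Consider schemes with arbitrary guidance in which each channel used satisfies $I(t;y)\le\delta H(t)$ under the true distribution of the provider's class. The least number of providers for error $\varepsilon$ is $\Theta(n/(\delta\varepsilon^2))$.*

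PROOF. By Hoeffding's inequality and a union bound over $(s+1)^n$ conjunctions, $O(n/\varepsilon^2)$ complete tuples suffice. The lottery therefore gives the upper bound.

For the lower bound, let $k=\lfloor n/2\rfloor$ and $b=100\varepsilon$, and draw $\sigma\in\{\pm1\}^{k\times k}$ uniformly. The first $k$ attributes are the indicator vector of a uniform index $u$. The next $k$ encode signs $z_j$, independent given $u$, with means $b\sigma_{uj}$. Any remaining attribute is constant.

For each set $S$ of indices, the event $\{u\in S,\ z_j=1\}$ is a conjunction of probability $\sum_{u\in S}(1+b\sigma_{uj})/(2k)$. Hence two matrices that both fit the estimates within $\varepsilon$ differ in at most a fraction $4\varepsilon/b$ of their entries. The miner can thus guess $\sigma$ with expected error fraction at most $0.04+1/3$. By Assouad's lemma, flipping one entry changes the transcript by at least $0.24$ in total variation on average. By Pinsker's inequality, the average Kullback–Leibler (KL) divergence is at least $0.1$.

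Flipping $\sigma_{uj}$ multiplies the probabilities in row $u$ by
$$1-\frac{2b\sigma_{uj}(z_j-b\sigma_{uj})}{1-b^2}\ \ge\ \frac13 .$$
Bounding KL by $\chi^2$, the divergence for one reply is at most
$$22b^2\,\mathbb E_y\Big[\Pr(u\mid y)\big(\mathbb E[z_j\mid u,y]-\mathbb E[z_j\mid u]\big)^2\Big].$$
By Pinsker's inequality and the conditional independence of the signs, the sum over $u,j$ is at most
$$44b^2\sum_jI(z_j;y\mid u)\le44b^2I(t;y)\le44b^2\delta n.$$
The chain rule now gives $0.1k^2\le44b^2\delta nm$. □

Thus an optimal scheme under this measure leaves some providers with no privacy. We exclude it by raising the order of the information.

DEFINITION 2. *Let $U$ be uniform on $[s]^n$, let $Q=UW$, and let $h_y(x)=W(y\mid x)/Q(y)$. For $p>1$ put*
$$I_p(W)=\frac1{p-1}\ln\mathbb E_{y\sim Q}\mathbb E_{x\sim U}\,h_y(x)^p,\qquad I_\infty(W)=\ln\max_{x,y}h_y(x).$$
*The channel has order-$p$ disclosure at most $\delta$ if $I_p(W)\le\delta n\ln s$.*

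The quantity $I_p$ is a Rényi divergence. It is nondecreasing in $p$, and as $p\downarrow1$ the ratio $I_p/(n\ln s)$ tends to the ratio of [16] for a uniform tuple. Also $I_2(W)\le\ln\sum_y\max_xW(y\mid x)$. Our lower bounds therefore cover replies of $\delta n\log_2s$ bits, and channels with maximal leakage [11] at most $\delta n\ln s$.

## 3. THE MODEL AND THE SCHEME

DEFINITION 3. *In a $(G,r)$-guided scheme, the miner is given the exact values $P(C_0,c)$ and $P(C_1,c)$ for all $|c|\le r$. Each provider has a menu of at most $2^G$ channels, determined by these values and by public coins. The miner chooses from the menu using everything it knows, including all earlier replies.*

One-way schemes are $(0,0)$-guided. The error analysis in [16] takes the guidance to be eigenvectors of the true matrix of second-order marginals. In that form, with population marginals, their scheme is $(0,2)$-guided. Their running protocol instead recomputes the eigenvectors from the replies. Definition 3 need not cover it with small $G$, but Theorems 2.1 and 5.3 allow such guidance.

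From now on $s$, $\delta\in(0,1)$, and $p>1$ are fixed, and limits are taken as
$$\varepsilon\to0,\qquad n/\ln(1/\varepsilon)\to\infty.\tag{1}$$

Let $q_s$ be the piecewise linear function on $[0,\ln s]$ through the points
$$\Big(\ln\frac{s}{s-j},\ \frac{j}{s-1}\Big),\qquad j=0,\dots,s-1.$$
It is increasing and concave. The first coordinate is the information given away by ruling out $j$ values of an attribute. The second is the chance that a given false value is among them. Put
$$\beta=\delta\ln s,\qquad q=q_s(\beta),\qquad\tau=2\max\Big\{1,\frac{1-q}{q}\Big\}.\tag{2}$$
For $s=2$ we have $q=\delta$.

**Algorithm 1** Negative survey

Let $\beta'=\beta-(\ln(n/\varepsilon)/n)^{1/3}$. Let $J$ be a random variable on two consecutive integers of $[s]$ with $\mathbb E\ln\frac{s}{s-J}=\beta'$.

For a data provider:

1. Draw independent copies $J_1,\dots,J_n$ of $J$.
2. If $\sum_j\ln\frac{s}{s-J_j}>\beta n$, reset every $J_j$ to $0$.
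3. For each attribute $j$, deny a uniformly random set of $J_j$ false values.

For the data miner:

1. For each conjunction $c$, count the entries of $c$ that provider $i$ denies. Call the count $N_i(c)$.
2. Output $\hat P(c)=\frac1m\sum_i\pm\psi(N_i(c))$, with sign $+$ for $C_0$ and $-$ for $C_1$. The function $\psi$ is given in Section 5.1.

## 4. BASIC COMPONENTS

The lower bound plants a random conjunction and corrupts it at a *complex* rate. We bound what any channel sees of the resulting complex measures, and then combine them into a real measure by a contour integral.

Write $\eta(z)=|z|-\operatorname{Re}z$. A supporting line of $q_s$ at $\beta$ gives $b_0,b_1\ge0$ with
$$b_0+b_1\beta=q,\qquad\frac{j}{s-1}\le b_0+b_1\ln\frac{s}{s-j}\quad(0\le j<s).\tag{3}$$

### 4.1 One Attribute

In this subsection $\mathbb E$ is the uniform average over $[s]$. For $L\ge2$ define
$$T_zf(x)=(1-z)f(x)+\frac{z}{s-1}\sum_{x'\ne x}f(x'),\qquad\Psi(f,h)=\frac{|f|^L}{h^{L-1}}.$$

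LEMMA 4.1. *For every $\gamma>0$ there is $\alpha_0>0$ with the following property. Let $0<\alpha\le\alpha_0$, $L\ge1/\alpha_0$, and $z\in\mathbb C$ with $L|z|\le\alpha_0$. Put $\theta=\alpha Lb_1\eta(z)$. Then all $f:[s]\to\mathbb C$ and $h:[s]\to(0,\infty)$ satisfy*
$$(1-\alpha)\Psi(\mathbb Ef,\mathbb Eh)^{1+\theta}+\alpha\,\mathbb E\Psi(T_zf,T_{|z|}h)^{1+\theta}\le e^{\alpha L(b_0\eta(z)+\gamma|z|)}\,\mathbb E\Psi(f,h)^{1+\theta}.\tag{4}$$

PROOF. Put $w=\Psi(f,h)$, $w'=\Psi(T_zf,T_{|z|}h)$, $N=\mathbb Ew^{1+\theta}$, and $\kappa=L|z|$. We may assume $|z|\le1/2$ and $\theta\le1$.

The function $\Psi$ is the perspective of $|\cdot|^L$. It is convex and homogeneous of degree one, hence subadditive. Therefore
$$\Psi(\mathbb Ef,\mathbb Eh)\le\mathbb Ew\le N^{1/(1+\theta)},\qquad w'\le\Big(\frac{|1-z|}{1-|z|}\Big)^LT_{|z|}w\le e^{3\kappa}T_{|z|}w.\tag{5}$$
Since $T_{|z|}$ is doubly stochastic, $\mathbb E(w')^{1+\theta}\le e^{6\kappa}N$. This settles the cases $z=0$ and $N=0$.

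Suppose the lemma fails. Then there is a sequence of counterexamples with $\alpha,\kappa,1/L\to0$, along which $\theta=O(\alpha\kappa)$. The left side of (4) exceeds $N$, while its second term is $o(N)$. With (5), this forces $\Psi(\mathbb Ef,\mathbb Eh)^{1+\theta}/N\to1$.

Rescale $f$ and $h$ so that $\mathbb Ef=\mathbb Eh=1$. Then $\mathbb Ew$ and $N$ are at least $1$ and tend to $1$. Pass to a subsequence on which $h\to h^*$. Let $Z$ be the zero set of $h^*$, and let $j=|Z|<s$.

*Step 1: $f\to h^*$ and $w\to h^*$.* Use the probability weights $h(x)/s$. Under them, $f/h$ has mean $1$ and $|f/h|^L$ has mean $\mathbb Ew$. Let $X$ be either $f/h$ or $|f/h|^{L/2}$. By Jensen's inequality, $X$ has real mean at least $1$ and second absolute moment at most $\mathbb Ew$. So $X\to1$ in mean square. The two choices give $\mathbb E|f-h|\to0$ and $\mathbb E|w-h|\to0$.

*Step 2: the gain from $T_z$.* For $x\notin Z$, Step 1 gives
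$$\frac{T_zf(x)}{f(x)}=1+z(d_x+o(1)),\qquad\frac{T_{|z|}h(x)}{h(x)}=1+|z|(d_x+o(1)),$$
where $d_x=\dfrac{s(1-h^*(x))}{(s-1)h^*(x)}$ is real. Since $|z|=o(\kappa)$, it follows that $w'(x)/w(x)=1-L\eta(z)d_x+o(\kappa)$. Hence
$$w'(x)-w(x)=L\eta(z)\,\frac{s(h^*(x)-1)}{s-1}+o(\kappa).$$
For $x\in Z$ we have $w(x)\to0$, so (5) gives $w'(x)-w(x)\le o(\kappa)$.

By the mean value theorem and $\theta\to0$, the same two estimates hold for $w'(x)^{1+\theta}-w(x)^{1+\theta}$. As $\sum_{x\notin Z}(h^*(x)-1)=j$, we obtain
$$\mathbb E(w')^{1+\theta}\le N+L\eta(z)\frac{j}{s-1}+o(\kappa).\tag{6}$$

*Step 3: the loss from averaging.* Let $\tilde w=w/\mathbb Ew$. Jensen's inequality gives $N\ge\mathbb E\tilde w^{1+\theta}\ge\exp(\theta\,\mathbb E\tilde w\ln\tilde w)$. Moreover $\mathbb E\tilde w\ln\tilde w\to\mathbb Eh^*\ln h^*\ge\ln\frac{s}{s-j}$. Thus
$$1\le N-\theta\ln\frac{s}{s-j}+o(\alpha\kappa).\tag{7}$$

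Add $(1-\alpha)$ times (7) to $\alpha$ times (6), and use (3) and $\alpha\theta=o(\alpha\kappa)$. The left side of (4) is at most $N+\alpha Lb_0\eta(z)+o(\alpha\kappa)$. Since $N\ge1$, the right side is at least $N+\alpha Lb_0\eta(z)+\gamma\alpha\kappa$. This is a contradiction. □

### 4.2 Arbitrary Channels

An *$\alpha$-random conjunction* has independent entries, each equal to $*$ with probability $1-\alpha$ and otherwise uniform in $[s]$.

For $\lambda\in\mathbb C$ put $z=\lambda/(\alpha n)$, and define a complex product measure $P_{c,\lambda}$ on tuples as follows. If $c_i=*$, coordinate $i$ is uniform. Otherwise it has mass $1-z$ on $c_i$ and $z/(s-1)$ on each other value.

For measures $F,F'$ with $F'\ge0$, write $\chi(F,F')=\sum_y|F(y)|^2/F'(y)$, where $0/0=0$.

LEMMA 4.2. *For every $\gamma>0$ there is $\alpha\in(0,1/2]$ with the following property. Let $0<\Lambda\le\alpha^3n$, and let $\mathcal W$ be a set of at most $2^G$ channels with $I_p\le\beta n$. If $|\lambda|\le\Lambda$ and $c$ is $\alpha$-random, then*
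$$\mathbb E_c\max_{W\in\mathcal W}\chi\big(P_{c,\lambda}W,P_{c,|\lambda|}W\big)\le\exp\Big(2q\,\eta(\lambda)+2\gamma\Lambda+\frac{2G\Lambda}{\alpha^2n}\Big).\tag{8}$$

PROOF. Choose $\alpha\le\min\{\alpha_0,1/2\}$ with $2b_1\alpha^2\le p-1$. Put $L=\alpha^2n/\Lambda$. Then $L\ge1/\alpha$ and $L|z|\le\alpha$, so Lemma 4.1 applies, and $1+\theta\le p$.

Fix $W$ and a reply $y$, and start from $f=h=h_y$. Process the coordinates in turn. If $c_i=*$, average both functions over $x_i$. Otherwise apply $T_z$ to $f$ and $T_{|z|}$ to $h$ in that coordinate, and evaluate at $c_i$.

Apply (4) with all other coordinates fixed, and then average over them. This shows that each step multiplies the expectation of $\Psi^{1+\theta}$ by at most the factor in (4). The final functions are
$$f_y^c=\frac{P_{c,\lambda}W(y)}{Q(y)},\qquad h_y^c=\frac{P_{c,|\lambda|}W(y)}{Q(y)}.$$
If $h_y$ has zeros, add a positive constant to it and let the constant tend to zero. Terms with $h_y^c=0$ also have $f_y^c=0$ and are omitted.

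Now average over $y\sim Q$. Since $I_{1+\theta}(W)\le\beta n$, equation (3) gives
$$\mathbb E_{c,y}\Psi(f_y^c,h_y^c)^{1+\theta}\le e^{n\alpha L(b_0\eta(z)+\gamma|z|)+\theta\beta n}=e^{L(q\eta(\lambda)+\gamma|\lambda|)}.$$
The right side is at least $1$, so it also bounds $\mathbb E_{c,y}\Psi(f_y^c,h_y^c)$.

Let $\chi_W$ be the quantity being maximized in (8). Jensen's inequality under the probability distribution $P_{c,|\lambda|}W$ gives $\chi_W^{L/2}\le\mathbb E_y\Psi(f_y^c,h_y^c)$. The lemma follows from
$$\mathbb E_c\max_W\chi_W\le\Big(\sum_W\mathbb E_c\chi_W^{L/2}\Big)^{2/L}.\qquad\square$$

### 4.3 A Signed Measure Hidden from the Miner

Identify $[s]^n$ with $\mathbb Z_s^n$. Let $\Pi F$ be the part of the Fourier expansion of $F$ whose characters involve at most $r$ attributes. It is real when $F$ is real. The measure $F-\Pi F$ gives zero mass to every conjunction of width at most $r$, including the empty one. There are at most $(sn)^r$ such characters $e$, so pointwise
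$$|\Pi F|\le(sn)^r\max_e\Big|\sum_xF(x)e(x)\Big|\cdot U.\tag{9}$$

LEMMA 4.3. *Let $q<1/2$ and fix $\omega\in(0,1/2)$. Let $\ell\to\infty$ with $\ell=o(n)$, $G=o(n)$, and $r\ln n=o(\ell)$. Put $\xi=e^{\ell-\ell/(q+\omega)}$. For large $\ell$ there are a random conjunction $c$, real signed measures $\Delta_c$, and probability distributions $\nu_c$ such that:*

*(a) $\|\Delta_c\|_1\le1/4$;*

*(b) $\Delta_c(c)\ge e^{-(1+2\omega)\ell}$;*

*(c) $|\Pi\Delta_c|\le\xi U$;*

*(d) $\mathbb E_c\max_{W\in\mathcal W}\chi(\Delta_cW,\nu_cW)\le\xi^2$ for every $\mathcal W$ as in Lemma 4.2.*

PROOF. Put $R=(\omega q)^{-1/2}$ and $\Lambda=\ell(R^2+q^{-2})/2$. Take $\alpha$ from Lemma 4.2 for the constant $\gamma=\omega\ell/\Lambda$. Let $c$ be $\alpha$-random, conditioned on $\big||c|-\alpha n\big|\le n^{2/3}$. For large $n$, the conditioning costs at most a factor $2$ in (8).

Let $\phi(\lambda)=e^{-\lambda}(1-z)^{-|c|}$, which is analytic for $|\lambda|\le\Lambda$. On this disc $z\to0$ uniformly, so
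$$|\phi|=e^{o(\ell)},\qquad\|P_{c,\lambda}\|_1=(|z|+|1-z|)^{|c|}=e^{\eta(\lambda)+o(\ell)},\qquad\phi(\lambda)P_{c,\lambda}(c)=e^{-\lambda}.\tag{10}$$

For $\zeta=u+iv$ put $\lambda=\ell\zeta^2/2$, so that $\eta(\lambda)=\ell v^2$. With $K(\zeta)=e^{\ell(2i\zeta-\omega\zeta^2)}$, define
$$\Delta^0=\int_{-R}^{R}K(\zeta)\,\phi(\lambda)\,P_{c,\lambda}\,d\zeta,\qquad\Delta_c=e^{(1-2\omega)\ell}\Delta^0.$$
These measures are real, by the symmetry $\zeta\mapsto-\zeta$.

For $b\in\{q,1\}$, let $\Gamma_b$ go from $-R$ up to height $1/(b+\omega)$, then horizontally, and then down to $R$. On and below this path, $|\lambda|\le\Lambda$ throughout the enclosed rectangle. By Cauchy's theorem we may integrate along $\Gamma_b$ instead. Everywhere on it,
$$|K(\zeta)|e^{b\eta(\lambda)}=e^{\ell(-\omega u^2-2v+(b+\omega)v^2)}\le e^{-\ell/(b+\omega)}.\tag{11}$$
On the horizontal side this follows by substituting $v$. On the vertical sides it follows from $-2v+(b+\omega)v^2\le0$ and $\omega R^2=1/q$. The lengths of both paths are constants.

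*(a)* Integrate along $\Gamma_1$. By (10) and (11), $\|\Delta^0\|_1\le e^{-\ell/(1+\omega)+o(\ell)}$. Hence $\|\Delta_c\|_1\le e^{-\omega\ell+o(\ell)}$.

*(b)* Integrate along the real segment. By (10),
$$\Delta^0(c)=\int_{-R}^Re^{2i\ell u-(\omega+1/2)\ell u^2}du=\sqrt{\frac{\pi}{(\omega+1/2)\ell}}\;e^{-\ell/(\omega+1/2)}+O(e^{-\ell R^2/2}).$$
Since $1/(\omega+1/2)<2<R^2/2$, this exceeds $e^{-2\ell}$ for large $\ell$.

*(c)* A Fourier coefficient of $P_{c,\lambda}$ on at most $r$ attributes has modulus at most $(|z|+|1-z|)^r\le2^r$. Integrate along $\Gamma_q$, and use (9), (11), and $(2sn)^r=e^{o(\ell)}$. This gives $|\Pi\Delta_c|\le\xi e^{-2\omega\ell+o(\ell)}U$.

*(d)* Let $\nu_c$ be the average of $P_{c,|\lambda|}$ over $\Gamma_q$ with respect to arc length. The Cauchy–Schwarz inequality, applied for each reply, gives
$$\chi(\Delta^0W,\nu_cW)\le|\Gamma_q|\int_{\Gamma_q}|K\phi|^2\,\chi\big(P_{c,\lambda}W,P_{c,|\lambda|}W\big)\,|d\zeta|.$$
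Move the maximum and the expectation inside the integral, and apply (8), (10), and (11). Since $G\Lambda/n=o(\ell)$, the result is at most $\exp(-2\ell/(q+\omega)+2\omega\ell+o(\ell))$. For $\Delta_c$ the bound becomes $\xi^2e^{-2\omega\ell+o(\ell)}$. □

## 5. PERFORMANCE ANALYSIS

We first analyze the negative survey, then prove the matching lower bound, and finally consider unlimited guidance.

### 5.1 The Negative Survey

THEOREM 5.1. *Under (1), Algorithm 1 has disclosure at most $\delta$ in every order, including $\infty$. It has error $\varepsilon$ with $m=n\,\varepsilon^{-\tau+o(1)}$ providers. To estimate any one conjunction within $\varepsilon$ with probability $2/3$, it needs only $\varepsilon^{-\tau+o(1)}$ providers.*

PROOF. A reply is equally likely under all tuples consistent with it. So $h_y$ takes only the values $0$ and $\prod_j s/(s-J_j)\le e^{\beta n}$. This proves the disclosure bound.

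For accuracy, first omit the reset step. If a tuple violates $w$ entries of $c$, its count $N_i(c)$ has law $\mathrm{Bin}(w,q')$, where $q'=q_s(\beta')\to q$. Define $\tau'$ from $q'$ as in (2).

We use the following result of [14] (equations (16)–(20), Proposition 9, and Remark 10). For all positive integers $n,M$, there is $\psi:\{0,\dots,n\}\to\mathbb R$ with
$$\max_{0\le w\le n}\big|\mathbb E\psi(\mathrm{Bin}(w,q'))-\mathbf 1_{w=0}\big|+\frac{\|\psi\|_\infty}{\sqrt M}\le M^{-1/\tau'}.$$

Take $M=\lceil(2/\varepsilon)^{\tau'}\rceil$. Each estimate has bias at most $\varepsilon/2$. By Hoeffding's inequality, it deviates from its mean by more than $\varepsilon/2$ with probability at most $2e^{-m/(2M)}$. So failure probability $1/4$ is reached with $O(M)$ providers for one conjunction, and with $O(nM)$ for all.

By Hoeffding's inequality again, a provider resets with probability $\exp(-\Omega(n^{1/3}\ln^{2/3}(n/\varepsilon)))$. Under (1), this is smaller than every fixed power of $\varepsilon/n$. Hence with probability $1-o(1)$ nobody resets. □

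### 5.2 Limited Guidance

THEOREM 5.2. *Assume (1), $G=o(n)$, and $r\ln n=o(\ln(1/\varepsilon))$. Every $(G,r)$-guided scheme with error $\varepsilon$, whose channels have order-$p$ disclosure at most $\delta$, uses*
$$m\ge\varepsilon^{-\tau+o(1)}$$
*providers. This holds even if only one conjunction must be estimated and the miner knows it in advance, provided that the menus do not depend on it.*

PROOF. Suppose the probabilities of the target conjunction under two distributions differ by more than $2\varepsilon$. Then the two transcripts, including the public coins, are at total variation distance at least $1/3$. Their KL divergence is therefore at least $2/9$.

*Case $q\ge1/2$.* Take the densities $1\pm\varepsilon'\cos(2\pi(x_1+\dots+x_{r+1})/s)$ with respect to $U$, where $\varepsilon'=2\varepsilon s^{r+1}=\varepsilon^{1-o(1)}$. Their marginals of order at most $r$ are uniform. They differ by $4\varepsilon$ on the conjunction $x_1=\dots=x_{r+1}=0$. Even a complete tuple contributes only $O(\varepsilon'^2)$ to the divergence, so $m\ge\varepsilon^{-2+o(1)}$.

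*Case $q<1/2$.* Fix $\omega\in(0,1/2)$ small enough that $1/(q+\omega)-1>1+2\omega$. Apply Lemma 4.3 with $\ell=\ln(1/\varepsilon)/(1+3\omega)$. Put
$$\mu_c=2|\Delta_c|+(1-2\|\Delta_c\|_1)\nu_c,\qquad\rho=\tfrac14(sn)^{-r}=e^{-o(\ell)},$$
$$F_\pm=U+\rho\,(\mathrm{Id}-\Pi)(\mu_c\pm\Delta_c).$$

By (a), $\mu_c$ is a probability distribution, and $\mu_c\pm\Delta_c$ is at least $\nu_c/2$ and has mass at most $5/4$. So (9) gives
$$F_\pm\ge\tfrac12U+\tfrac12\rho\,\nu_c.\tag{12}$$
Thus $F_\pm$ are probability distributions, and their marginals of order at most $r$ are uniform. In particular, the menus depend neither on $c$ nor on the sign.

By (b), (c), and the choice of $\omega$, for small $\varepsilon$,
$$F_+(c)-F_-(c)\ge2\rho\big(e^{-(1+2\omega)\ell}-\xi\big)>2\varepsilon.$$

Next, $F_+-F_-=2\rho(\Delta_c-\Pi\Delta_c)$. By (12) and (c), every channel satisfies
$$\mathrm{KL}(F_+W\,\|\,F_-W)\le\chi\big((F_+-F_-)W,F_-W\big)\le16\rho\,\chi(\Delta_cW,\nu_cW)+16\rho^2\xi^2.$$

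Fix the public coins and $c$. However the miner chooses channels, the chain rule bounds the divergence of the transcripts by
$$\sum_{i=1}^m\max_{W\in\mathcal W_i}\mathrm{KL}(F_+W\,\|\,F_-W),$$
where $\mathcal W_i$ is the menu of provider $i$. Average over $c$ and the coins. By (d) and $\rho\le1/4$, we obtain $2/9\le5m\xi^2$. Therefore
$$\liminf\frac{\ln m}{\ln(1/\varepsilon)}\ge\frac{2}{1+3\omega}\Big(\frac1{q+\omega}-1\Big).$$
Letting $\omega\to0$ completes the proof. □

When also $n=\varepsilon^{-o(1)}$, Theorems 5.1 and 5.2 show that the least number of providers is $\varepsilon^{-\tau+o(1)}$. This holds for every fixed $r$, every $G=o(n)$, and every fixed order $p>1$. Table 1 gives some values.

**Table 1: The Optimal Exponent (rounded)**

| Values per attribute | $\tau$ at $\delta=25\%$ | Least $\delta$ with $\tau=2$ |
|---|---|---|
| 2 | 6 | 50% |
| 3 | 3.91 | 36.9% |
| 4 | 3.24 | 35.4% |

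For a single known conjunction, the condition $G=o(n)$ cannot be relaxed to $G=O(n)$. With $\lceil n\log_2(s+1)\rceil$ bits, the miner can name the conjunction and collect $O(\varepsilon^{-2})$ one-bit answers.

### 5.3 Unlimited Guidance

When all conjunctions are required, a weaker bound holds for every guidance. Its proof is a standard use of hypercontractivity, as in [2, 10].

THEOREM 5.3. *Let $s=2$ and assume (1). Every scheme with error $\varepsilon$, whose channels have order-$p$ disclosure at most $\delta$, uses*
$$m\ge\varepsilon^{-\log_2(1/(2\delta\ln2))+o(1)}$$
*providers, however the channels are chosen from earlier replies. The exponent exceeds $2$ when $\delta<1/(8\ln2)\approx0.1803$.*

PROOF. Let $d=\lfloor\log_2(1/\varepsilon)\rfloor-3$. For a set $S$ of $d$ attributes, let $F_S$ have density $1+\frac12(-1)^{\sum_{i\in S}x_i}$. It differs from $U$ by more than $2\varepsilon$ on some conjunction. Bounding KL by $\chi^2$ gives $\mathrm{KL}(UW\|F_SW)\le\mathbb E_{y\sim Q}\hat h_y(S)^2$.

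Bonami's inequality [3] states that $\sum_S\theta^{|S|}\hat h(S)^2\le\|h\|_{1+\theta}^2$ for $0\le\theta\le1$. For a density $h$, the right side is at most $(\mathbb Eh^{1+\theta})^2\le\mathbb Eh^{1+2\theta}$. Take $\theta=d/(2\beta n)$, which tends to zero. The average divergence over $S$ is then at most
$$\theta^{-d}e^{2\theta\beta n}\Big/\binom nd=(2\beta)^de^{o(d)}.$$
Under $U$, the miner's choices do not depend on $S$. The chain rule therefore gives $2/9\le m(2\beta)^de^{o(d)}$. □

## 6. FINAL REMARKS

Under the Shannon measure of [16], a lottery is optimal up to a constant factor. Under any fixed higher order, and in the range of Section 5.2, a negative survey has the optimal exponent. Neither exact marginals of bounded order nor a sublinear amount of adaptive guidance improves that exponent.

These are worst-case statements about the degree of error, and a particular classifier or distribution may need fewer providers. We have not determined the Rényi exponent under unlimited guidance, where Theorems 5.1 and 5.3 leave a gap. The adaptive statistical query algorithm of [6] for disjunctions suggests that long guidance can help there.

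## APPENDIX A. NOTATION

**Table 2: Notation**

| Symbol | Meaning |
|---|---|
| $m,\ n,\ s$ | numbers of providers, attributes, and values per attribute |
| $\varepsilon,\ \delta$ | bounds on error and on the disclosed fraction |
| $p,\ \beta$ | order of information, and budget per attribute |
| $G,\ r$ | bits of adaptive guidance, and order of the known marginals |
| $q,\ \tau$ | denial probability, and optimal exponent |
| $U,\ W,\ h_y$ | uniform distribution, channel, and posterior density |
| $P_{c,\lambda}$ | conjunction $c$ planted with complex corruption rate $\lambda$ |
| $\Pi$ | projection onto characters of at most $r$ attributes |
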